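# ONE TRIANGULAR MATRIX: A SHORT PROOF OF THE EXACT CEILING FOR CERTIFIED EARLY REJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor reads $n$ binary scores in uniformly random order and may stop early, provided the chance of a bad stop is at most $\alpha$ under every specified total. Anonymous (2026) shows that the largest expected number of skipped rows, over all adaptive randomised score-blind rules, is the value of a linear programme, and bounds that value by rational certificates. We give a simpler proof. Running the rule on populations *smaller* than the one it was built for turns its stopping probabilities into a single nonnegative triangular system. A forward pass through this system builds a rule, and a backward pass gives the upper bound. The proof needs no flow-conservation identity, telescoping sum or duality theorem, and it yields the same programme and the same bounds. We do not rerun the original numerical certificates. We prove separately that, for rational $\alpha$, rational certificates with zero gap always exist. For rejection against an incumbent, a mixture of at most two threshold rules and a single multiplier suffice.

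## 1 INTRODUCTION

A prompt optimizer that abandons a weak candidate halfway through validation saves the remaining rows, at the risk of losing a winner. Theorem 1 of Anonymous (2026), the *source paper* below, determines how much can be saved at a given risk. Its proof tracks two quantities at each state of the audit: the mass that arrives and the mass that stops. A conservation law links consecutive states. A rule is recovered by solving that law, and the upper bound is obtained by telescoping it against a value function. We ask whether the conservation law is needed at all.

**One identity, two passes.** It is not. A stopping rule never looks ahead, so it can be run on a population with fewer than $n$ rows. On each such population it stops with probability at most one. These evident inequalities turn out to describe the attainable stopping masses completely. Their matrix is triangular with unit diagonal, so both the rule and the upper bound can be read off one coordinate at a time.

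**Contributions.**

- **A simpler proof of the exact ceiling.** It covers all adaptive randomised score-blind rules and both error events of the source paper, and cites no earlier result (Theorem 1).
- **The same certificates.** Our programme and recursion are the original ones in different coordinates (Proposition 2).
- **Zero gap.** For rational $\alpha$, the rational upper and lower bounds can be made equal. In the incumbent problem, threshold rules achieve this (Theorem 3).

The proof of Theorem 1 is complete in Section 3.2 and does not use the other two results.

## 2 RELATED WORK

**Linear programmes for sequential tests.** The closest proofs we know are Appendix J of the source paper and the work of Kalman & Moscovich (2026) on stopping ensemble votes early. The latter uses the same conditional stopping masses and flow equations, proves necessity and sufficiency for rules that depend on the current state, and credits the technique to Silva et al. (2020). We keep their choice of variable and their device of stopping with probability "required mass over available mass". Reducing a sequential rule to a sufficient statistic goes back to Bahadur (1954).

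**Constraints on stopping masses alone.** This idea has several precedents. Our forward pass is a fractional version of the greedy construction of prefix codes (Kraft, 1949). For codes with prescribed letter counts, Kakhbod & Zadimoghaddam (2010) state a criterion with one inequality per composition, which is the integer counterpart of our system. Rost (1971) characterises the stopping distributions of a Markov chain, and our system is a potential inequality of the kind used in that theory. Sokolov (2026, Lemma 2.9) likewise expresses surviving mass through stopped mass, in continuous time. Buchbinder et al. (2014) describe secretary algorithms by a triangular programme. Our contribution is to read the constraints as runs on smaller populations and to derive the whole ceiling theorem from that reading.

**Optimal stopping.** The function $Y$ below is a rescaled Snell envelope (Snell, 1952). Theorem 3 uses two familiar methods: monotone backward induction, and mixing two policies to meet one constraint (Beutler & Ross, 1985). Its coupling step is taken from the source paper, which credits Kato & Nakagawa (2026).

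## 3 METHOD

### 3.1 SETTING

**Rules.** Fix $n\ge1$, a true count $T\in\{0,\dots,n\}$, a set of counts $\mathcal B\subseteq\{0,\dots,n\}$ and a level $\alpha\in[0,1]$. A *rule* reads binary labels one at a time and may stop after any number $m<n$ of them, saving $n-m$ rows. If it never stops, it saves nothing. Its decisions may depend on the whole sequence read so far and on an independent random seed, but on nothing else. This is the meaning of *score-blind*.

A *state* is a pair $j=(m,s)$ with $0\le s\le m<n$, recording $s$ ones among $m$ labels. Its length is $|j|=m$. Given indicators $e_t(j)\in\{0,1\}$ specify whether a stop at $j$ is bad when the total count is $t$. The source paper has two cases:

- *Incumbent rejection:* $\mathcal B=\{\tau,\dots,n\}$ and $e_t\equiv1$.
- *Screening,* with tolerance $\varepsilon$ and $K$ retained positives: $\mathcal B=\{0,\dots,n\}$ and $e_t(m,s)=\mathbf 1\{t-s>\varepsilon(K+t)\}$.

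A rule is *admissible* if its probability of a bad stop is at most $\alpha$ under every count in $\mathcal B$. The *ceiling* $S^*$ is the supremum of the expected saving under $T$ over admissible rules. A deterministic *threshold rule* stops at the first state $(m,s)$ with $s\le k_m$, for fixed integers $k_m\in\{-1,\dots,m\}$.

**Smaller populations.** For a *population* $i=(N,t)$ with $0\le t\le N\le n$, let $\mathbb P_i$ describe the following experiment. Feed the unchanged rule a uniformly random arrangement of $t$ ones and $N-t$ zeros, and end the run when the labels are exhausted. If $N<n$, the decision after the last label is included. The probability that the first $m$ labels contain $s$ ones is

$$p_i(m,s)=\binom ts\binom{N-t}{m-s}\Big/\binom Nm\qquad(m\le N),$$

and we put $p_i(m,s)=0$ for $m>N$. We abbreviate $p_{(n,t)}$ to $p_t$.

Every state is itself a population, so $A_{ij}=p_i(j)$ defines a square matrix indexed by states. It is nonnegative and triangular: $A_{ii}=1$, and every other nonzero entry has $|j|<|i|$. Finally, define vectors $c$ and $b_t$ by

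$$c_j=(n-|j|)\,p_T(j),\qquad b_{t,j}=e_t(j)\,p_t(j).$$

### 3.2 THE EXACT CEILING

**Theorem 1 (Exact ceiling; Anonymous, 2026).** *In the setting of Section 3.1:*

*(a) The ceiling is attained, and*

$$S^*=\max\{\,c\cdot u:\ u\ge0,\ \ Au\le\mathbf 1,\ \ b_t\cdot u\le\alpha\ \text{ for all }t\in\mathcal B\,\}.\tag{1}$$

*(b) Given multipliers $\lambda_t\ge0$ for $t\in\mathcal B$, put $g=c-\sum_t\lambda_tb_t$ and compute, from the longest states to the shortest,*

$$y_j=\max\Big\{0,\ g_j-\sum_{|i|>|j|}y_iA_{ij}\Big\}.\tag{2}$$

*Then $S^*\le U(\lambda):=\sum_jy_j+\alpha\sum_t\lambda_t$. This bound is rational when $\alpha$ and $\lambda$ are.*

*(c) An admissible rule that stops at each prefix with rational probability has a rational expected saving, which is at most $S^*$. This covers every admissible rationally randomised threshold rule.*

*Proof.* The *stopping mass* of a rule at $j=(m,s)$ is $u_j=\mathbb P_j(\text{stop at }j)$. Given that the first $m$ labels contain $s$ ones, their arrangement is uniform, whichever population they came from. Whether the rule stops after exactly $m$ labels depends only on that arrangement and the seed. Hence, for every population $i$,

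$$\mathbb P_i(\text{stop at }j)=p_i(j)\,u_j.\tag{3}$$

(a) By (3), the expected saving is $c\cdot u$, the error probability under $t$ is $b_t\cdot u$, and the probability of stopping on a smaller population $i$ is $(Au)_i$. The last is at most one, so every admissible rule gives a feasible point of (1).

Conversely, let $u$ be feasible. Then $v_i:=1-\sum_{|j|<|i|}A_{ij}u_j\ge u_i$. Consider the rule that, on reaching state $i$, stops with probability $u_i/v_i$, where $0/0=0$. Suppose its masses agree with $u$ at all states shorter than $i$. By (3), its run on population $i$ reaches the last label with probability $v_i$. It is then necessarily in state $i$, so it stops there with probability $u_i$. By induction its masses are $u$, so it is admissible and saves $c\cdot u$. The maximum exists because the feasible set is closed, contains $0$ and lies in the unit cube.

(b) Regard $y$ as a row vector. Recursion (2) gives $y\ge0$ and $yA\ge g$. So every feasible $u$ satisfies

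$$c\cdot u-\alpha\sum_t\lambda_t\ \le\ g\cdot u\ \le\ yAu\ \le\ \sum_jy_j.$$

The entries of $A$, $c$ and $b_t$ are rational, and (2) preserves rationality.

(c) Each $u_j$ is an average of finitely many rational numbers, so $c\cdot u$ is rational. It is at most $S^*$ by definition. ∎

**An example.** Take incumbent rejection with $n=3$, $T=0$, $\tau=2$ and $\alpha\le1/3$. The masses $u_{1,0}=3\alpha$ and $u_{2,0}=1-3\alpha$, with all others zero, are feasible and save $1+3\alpha$. With the single multiplier $\lambda_2=3$, recursion (2) gives $y_{2,0}=1$ and zero elsewhere. Thus $U(\lambda)=1+3\alpha=S^*$.

### 3.3 THE SAME CERTIFICATES

The source paper states its programme with the same objective and error constraints as (1). In place of $u\ge0$ and $Au\le\mathbf 1$, it requires $0\le u\le v$, where

$$v_{0,0}=1,\qquad v_{m,s}=\tfrac{m-s}{m}(v-u)_{m-1,s}+\tfrac sm(v-u)_{m-1,s-1}\tag{4}$$

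and out-of-range terms are zero. Its upper bound is $Y(0,0)+\alpha\sum_t\lambda_t$, where $Y(n,\cdot)=0$ and

$$Y(m,s)=\max\Big\{g(m,s),\ \tfrac{m+1-s}{m+1}Y(m+1,s)+\tfrac{s+1}{m+1}Y(m+1,s+1)\Big\}.\tag{5}$$

**Proposition 2 (Change of coordinates).** *For every $u$, the unique solution of (4) is $v=\mathbf 1-(A-I)u$, so $u\le v$ is equivalent to $Au\le\mathbf 1$. The unique solution of (5) is $Y=yA$, and $Y(0,0)=\sum_jy_j$.*

Thus the two programmes have the same feasible stopping masses, and each choice of multipliers gives the same bound in both. The proof consists of inverting $A$ (Appendix A).

### 3.4 CLOSING THE GAP

The original theorem ends by reporting that its computed bounds differ by at most $10^{-6}$ rows on the instances studied. That clause describes particular computations. The following is a general statement about the gap.

**Theorem 3 (Zero gap).** *Let $\alpha\in[0,1]$ be rational.*

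*(a) There are rational multipliers $\lambda$ and an admissible rule, stopping at each state with a rational probability, whose expected saving equals $U(\lambda)=S^*$.*

*(b) For incumbent rejection with $0\le\tau\le n$, the same equality is achieved by a rational mixture of at most two deterministic threshold rules and a rational $\lambda$ with at most one nonzero entry. If $T<\tau$, that entry is $\lambda_\tau$.*

The source paper notes that one boundary multiplier certifies optimality *if* a threshold rule matches it. Part (b) shows that for $T<\tau$ a match always exists. The proof is in Appendix B.

## 4 DISCUSSION

**What is simpler.** The earlier argument is already short, and it shares with ours the use of exchangeability and the ratio $u_i/v_i$. The difference is that the flow law (4), on which its three main steps rest, is never derived or used in the proof of Theorem 1.

| Step | Flow proof | Proof of Theorem 1 |
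|---|---|---|
| Rule to feasible point | Derive (4) with its counting weights | A probability is at most one |
| Feasible point to rule | Match the rule's flow to the solution of (4) | Apply (3) again |
| Upper bound | Pair (4) with (5) and telescope | $g\cdot u\le yAu\le\sum_jy_j$ |

### 4.1 LIMITATIONS

The matrix $A$ is dense, so the sparse forms (4) and (5) remain preferable for computation. We have not rerun the source paper's certificates; Proposition 2 shows only that they give identical numbers in our formulation. We do not claim that threshold rules are optimal for screening. The source paper's other theorems and its experiments are outside this note.

## AI USE STATEMENT

This note was written by a language model. Its proofs have not been machine-checked, and no claim in it depends on a computer calculation.

## REFERENCES

Anonymous. Certified early rejection: Prompt optimizers can skip a third of their validation rows. Under review for ICLR 2027, 2026.

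R. R. Bahadur. Sufficiency and statistical decision functions. *Annals of Mathematical Statistics*, 25(3):423–462, 1954.

F. J. Beutler and K. W. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 112, 1985.

N. Buchbinder, K. Jain, and M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 39:190–206, 2014.

A. Kakhbod and M. Zadimoghaddam. On the construction of prefix-free and fix-free codes with specified codeword compositions. arXiv:1002.0097, 2010.

J. Kalman and A. Moscovich. Optimized sequential testing for binary ensemble classifiers. arXiv:2606.15237, 2026.

M. Kato and K. Nakagawa. Sequential audit sampling for finite populations with exact and simulation-based guarantee. arXiv:2604.06116, 2026.

L. G. Kraft. *A device for quantizing, grouping, and coding amplitude-modulated pulses.* Master's thesis, MIT, 1949.

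H. Rost. Markoff-Ketten bei sich füllenden Löchern im Zustandsraum. *Annales de l'Institut Fourier*, 21(1):253–270, 1971.

A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

I. R. Silva, M. Kulldorff, and W. K. Yih. Optimal alpha spending for sequential analysis with binomial data. *Journal of the Royal Statistical Society, Series B*, 82, 2020.

J. L. Snell. Applications of martingale system theorems. *Transactions of the American Mathematical Society*, 73, 1952.

K. O. Sokolov. Markovization of randomized stopping times. arXiv:2609.24652, 2026.

## A PROOF OF PROPOSITION 2

Let $D$ be the transition matrix for deleting the last label of a uniform arrangement. It sends $(m,s)$ to $(m-1,s)$ with probability $(m-s)/m$ and to $(m-1,s-1)$ with probability $s/m$. Its row $(0,0)$ is zero. After a deletion the remaining arrangement is uniform given its count, so

$$A=I+D+\dots+D^{n-1}=(I-D)^{-1},\qquad AD=A-I.$$

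Let $\delta$ be the indicator vector of $(0,0)$. Then $A\delta=\mathbf 1$.

Equation (4) reads $(I-D)v=\delta-Du$. Multiplying by $A$ gives $v=\mathbf 1-(A-I)u$.

For $Y=yA$ we have $YD=y(A-I)$, so (2) reads $y=\max\{0,g-YD\}$. Therefore $Y=y+YD=\max\{g,YD\}$, which is (5). Its solution is unique by backward induction, and $Y(0,0)=yA\delta=\sum_jy_j$. ∎

## B PROOF OF THEOREM 3

**Lemma (tight rules).** *Fix $\lambda\ge0$, and let $\Gamma$ be a set of states with $\{y>0\}\subseteq\Gamma\subseteq\{Y=g\}$. The rule that stops on first entering $\Gamma$ has $g\cdot u=\sum_jy_j$. The choice $\Gamma=\{y>0\}$ is allowed.*

*Proof.* The masses vanish outside $\Gamma$, so $g\cdot u=yAu$. If $y_i>0$, then $i\in\Gamma$, so the rule surely stops on population $i$ and $(Au)_i=1$. Hence $yAu=\sum_iy_i$. Finally, $y_j>0$ implies $Y_j=g_j$ by (2). ∎

**Part (a).** We use linear programming duality in the following form (Schrijver, 1986): a feasible, bounded programme with rational data has rational optimal primal and dual solutions, with equal values.

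A rational optimum of (1) gives rational stopping probabilities $u_i/v_i$. A rational dual optimum consists of $z\ge0$ and $\lambda\ge0$ with $zA\ge g$ and $\sum_iz_i+\alpha\sum_t\lambda_t=S^*$. For this $\lambda$, the masses $u$ of the rule in the lemma satisfy

$$\sum_jy_j=g\cdot u\le zAu\le\sum_iz_i.$$

Thus $U(\lambda)\le S^*$, and Theorem 1(b) gives equality.

**Part (b), when $T\ge\tau$.** Take $\lambda_T=n$ and all other multipliers zero. Then $g\le0$, so $y=0$ and $U(\lambda)=\alpha n$. This saving is attained by stopping at once with probability $\alpha$ and otherwise never stopping.

**Part (b), when $T<\tau$.** Use one multiplier $\lambda\ge0$, at $\tau$. Call a rule's probability of stopping under $\tau$ its *risk*.

*Step 1: a threshold rule is tight.* Write $p=p_T$. Extend $D$, $p$, $p_\tau$ and the formula $g=(n-m)p-\lambda p_\tau$ to length $m=n$, where $Y=0$. At lengths below $n$ we have $pD=p$ and $p_\tau D=p_\tau$, hence $gD=g-p$. By (5), the function $Z=Y-g$ therefore satisfies

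$$Z(n,s)=\lambda\mathbf 1\{s=\tau\},\qquad Z=\max\{0,\ ZD-p\}\quad(m<n).$$

So $Z\ge0$. Backward induction also gives $Z=0$ at every pair $(m,s)$ with more than $n-T$ zeros.

The support of $p(m,\cdot)$ is the integer interval

$$I_m=\{s:\ \max(0,m-n+T)\le s\le\min(m,T)\}.$$

We claim that $\rho=Z/p$ is nondecreasing in $s$ on $I_m$. This is trivial for $I_n=\{T\}$. For $m<n$ and $s\in I_m$, let $\theta=(T-s)/(n-m)$ be the conditional probability, under $T$, that the next label is one. Then

$$\tfrac{s+1}{m+1}\,p(m+1,s+1)=\theta\,p(m,s),\qquad \tfrac{m+1-s}{m+1}\,p(m+1,s)=(1-\theta)\,p(m,s).$$

It follows that

$$R_s:=\frac{(ZD)(m,s)}{p(m,s)}=(1-\theta)\,\rho(m+1,s)+\theta\,\rho(m+1,s+1)+r_s.$$

Here terms of weight zero are omitted, and $r_s\ge0$ is the contribution of successors outside $I_{m+1}$. If $s<T$, any such successor has more than $n-T$ zeros, so $r_s=0$.

If $s$ and $s+1$ both lie in $I_m$, then $s<T$ and $s+1\in I_{m+1}$. The induction hypothesis gives

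$$R_s\le\rho(m+1,s+1)\le R_{s+1}.$$

Since $\rho(m,s)=\max\{0,R_s-1\}$, the claim follows.

Consequently $\Gamma=\{(m,s):m<n,\ s\le T,\ Z(m,s)=0\}$ is the stopping region of a threshold rule $\pi_\lambda$. It lies in $\{Y=g\}$. It also contains $\{y>0\}$: at such a state $Y=g>0$, which forces $p>0$ and hence $s\le T$. The lemma now gives

$$U(\lambda)=\operatorname{saving}(\pi_\lambda)-\lambda\,\operatorname{risk}(\pi_\lambda)+\lambda\alpha.\tag{6}$$

*Step 2: mix two threshold rules.* The deterministic threshold rules give finitely many rational points (risk, saving), including $(0,0)$. For $a\ge0$, let $H(a)$ be the largest saving of a mixture of these rules with risk at most $a$. The graph of $H$ follows the upper boundary of their convex hull up to its highest point and is constant afterwards. Thus $H$ is concave, nondecreasing and piecewise linear with rational vertices, and $H(\alpha)$ is attained by a rational mixture of at most two rules.

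Choose $\lambda$ to be the right slope of $H$ at $\alpha$, a nonnegative rational. By concavity,

$$\operatorname{saving}(\pi_\lambda)\le H(\operatorname{risk}(\pi_\lambda))\le H(\alpha)+\lambda\,(\operatorname{risk}(\pi_\lambda)-\alpha).$$

With (6), this gives $U(\lambda)\le H(\alpha)$.

*Step 3: the mixture is admissible.* For $t\ge\tau$, turn $t-\tau$ zeros of a population with $\tau$ ones into ones, and read both populations in the same random order. No prefix count decreases, so a threshold rule that stops on the new population also stops on the old one. The mixture therefore stops with probability at most $\alpha$ under every $t\ge\tau$. Hence

$$H(\alpha)\le S^*\le U(\lambda)\le H(\alpha),$$

and all three quantities are equal. ∎
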